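\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{df}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\d{\,\mathrm{d}}
\def\Leb{\mathcal{L}^n}
\def\K{\mathcal{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title[The Closed-Loop Equation without Semiconcavity]{The Closed-Loop Equation for $C^{1,1}$ Hamiltonians and Lipschitz Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study deterministic control problems in $\R^n$ with a compact control set, bounded $C^{1,1}$ drift and running cost, and a $C^{1,1}$ Hamiltonian, which may be arbitrarily degenerate. The value function is only assumed to be Lipschitz. Our first theorem says that the optimal flow is always stable on bounded time intervals: the initial states in a ball from which two $\eps$-optimal trajectories move a distance $d$ apart have measure $O(\eps d^{-n-6})$. Hence the flow depends on the data in a H\"older way in $L^1_{\rm loc}$. Moreover, the states with several optimal trajectories lie on countably many Lipschitz hypersurfaces. Our second theorem characterizes the Hamiltonians for which the closed-loop equation of every Lipschitz value function has a Regular Lagrangian Flow, with locally uniform compression bounds. The necessary and sufficient condition is a doubling inequality for controllability Gramians. It covers feedbacks that are not of bounded variation, and feedbacks whose divergence is unbounded below. Without it, existence can fail for a discounted problem with smooth data. We apply the results to vaccination in a SIRS model.
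\end{abstract}

\maketitle

\noindent\textbf{Keywords}: optimal feedback; closed-loop equation; Regular Lagrangian Flow; quantitative stability; controllability Gramian; SIRS model.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 49N35, 49L20, 49K40, 34A36, 92D30.

\section{Introduction}

Dynamic programming expresses the optimal control as a function of the state and of the gradient of the value function. Inserting this function in the dynamics gives the closed-loop equation. In nonconvex problems the gradient is typically discontinuous and exists only almost everywhere, so the classical theory of differential equations does not apply. In their work on optimal vaccination, Federico, Ferrari and Torrente \cite{FFT} proposed to solve this equation in the class of \emph{Regular Lagrangian Flows}: families of solutions, one for almost every initial state, that compress Lebesgue measure by a bounded factor. They end their paper by asking what this theory can say about closed-loop equations in nonlinear control in general.

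Regular Lagrangian Flows were constructed for Sobolev fields in \cite{DL} and for $BV$ fields in \cite{A}. The latter result requires an absolutely continuous divergence, which excludes the jumps of an optimal feedback. Singular divergences are treated in \cite{BB} and, under a one-sided compression bound, in the recent \cite{ABRV}. The general stability estimates of \cite{CDL} for Sobolev fields are logarithmic. The link with control in \cite{FFT} is semiconcavity of the value function, which makes the feedback a $BV$ field with divergence bounded below. Semiconcavity also underlies the usual description of the states with several optimal trajectories, often called Skiba points (cf.\ \cite{CS}). However, when the control is constrained or acts in few directions, the Hamiltonian is degenerate and does not create semiconcavity. A kink in the terminal cost can then destroy it. So can a moderate discount rate $r$: if the drift is $\lambda$-Lipschitz, the usual estimates give a Lipschitz value function for $r>\lambda$, and a semiconcave one only for $r>2\lambda$.

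In this paper we answer the question of \cite{FFT} for \emph{Lipschitz} value functions, in any dimension. We assume a compact control set, bounded $C^{1,1}$ drift and running cost, and a $C^{1,1}$ Hamiltonian. We make no controllability assumption.

The first main result, Theorem \ref{thm:stab}, needs nothing more. If $D_\eps(x)$ is the diameter of the set of $\eps$-optimal trajectories from $x$ on a bounded time interval, then
\[
\Leb\big(x\in B_\rho:\ D_\eps(x)>d\big)\le K\,\eps\, d^{-n-6}.
\]
The optimal flow is therefore H\"older stable in $L^1_{\rm loc}$ under perturbations of the dynamics and of the costs, and it has fractional regularity in the initial state. The Skiba points lie on countably many Lipschitz hypersurfaces. For the proof we attach to each nearly optimal trajectory a convex set of approximate multipliers, which replaces the supergradient. Distant trajectories have separated sets. We then count the resulting kinks by a quantitative form of the cone argument used for metric projections (see \cite{Z}). H\"older stability of optimal maps is known for quadratic optimal transport \cite{Be,DM}, where the potentials are convex.

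The optimal flow is the only possible Regular Lagrangian Flow, but it may compress volume without bound. The second main result, Theorem \ref{thm:crit}, says when this is ruled out. Regular Lagrangian Flows exist for all Lipschitz value functions, with locally uniform constants, \emph{if and only if} the controllability Gramians along extremals satisfy a doubling inequality. The criterion involves only the Hamiltonian, it allows control constraints, and it does not imply a lower bound on the divergence of the feedback.

The closest earlier work is in sub-Riemannian geometry. Badreddine and Rifford \cite{BR} bound the contraction of volume along geodesics towards a point for compact two-step analytic structures and for Lipschitz Carnot groups. Such bounds can fail in other structures \cite{BoR,RZ}. We borrow from \cite{BR} the use of an argument of \cite{DvD} when we check our criterion for analytic Hamiltonians. The relation between a change of rank and the branching of geodesics is due to \cite{MR}. Approximating by finitely many targets is a familiar device in optimal transport \cite{FJ,CH}.

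Section \ref{sec:setting} sets up the problem and Section \ref{sec:main} proves the two theorems. Section \ref{sec:case} treats the SIRS model and gives examples. Section \ref{sec:concl} concludes, and an appendix contains a lemma on analytic functions.

\section{Problem Formulation}\label{sec:setting}

\subsection{The Control Problem}

Let $U$ be a compact metric space, and let $b:\R\times\R^n\times U\to\R^n$ and $C:\R\times\R^n\times U\to\R$ be continuous. Set
\[
H_{cv}(t,x,p;u):=\langle b(t,x,u),p\rangle+C(t,x,u),\qquad H(t,x,p):=\min_{u\in U}H_{cv}(t,x,p;u).
\]
The Hamiltonian $H$ is concave in $p$. We write $B_\rho$ for the open ball of radius $\rho$ about the origin and $\Leb$ for Lebesgue outer measure. The next assumption is always in force.

\begin{assumption}\label{ass}
Uniformly for $u\in U$ and for $t$ in bounded intervals:
\begin{enumerate}[(i)]
\item $b$, $C$, $D_xb$ and $D_xC$ are bounded, and $D_xb$, $D_xC$ are Lipschitz in $x$;
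\item $H$ is differentiable in $(x,p)$, and $DH:=(H_x,H_p)$ is Lipschitz on $\R^n\times B_R$ for every $R$.
\end{enumerate}
\end{assumption}

Condition (ii) holds, for instance, if $U\subset\R^k$ is convex, $b$ is affine in $u$, $C$ is uniformly convex in $u$, and both have bounded first and second derivatives in $(x,u)$.

Given a horizon $T$ and a Lipschitz terminal cost $g$, the value function is
\[
v(t_0,x):=\inf_{u(\cdot)}J(u),\qquad J(u):=\int_{t_0}^TC(t,\gamma(t),u(t))\d t+g(\gamma(T)),
\]
where $u(\cdot)$ is measurable, $\gamma'=b(t,\gamma,u)$ and $\gamma(t_0)=x$. The control and its trajectory are \emph{$\eps$-optimal} if $J(u)\le v(t_0,x)+\eps$. The function $v$ is Lipschitz on bounded time intervals, obeys the dynamic programming principle, and satisfies
\begin{equation}\label{eq:HJB}
\partial_tv+H(t,x,D_xv)=0
\end{equation}
wherever it is differentiable (see \cite{BCD}).

Discounted problems on $[0,\infty)$ are included. Suppose that $b$ is autonomous, the running cost is $e^{-rt}C(x,u)$, and the infinite-horizon value $V$ is Lipschitz. Then, for any $T$, the choice $g=e^{-rT}V$ gives $v=e^{-rt}V$.

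An \emph{extremal} is a solution of
\begin{equation}\label{eq:ham}
X'=H_p(t,X,P),\qquad P'=-H_x(t,X,P).
\end{equation}
At a minimizing $u$ we have $DH=DH_{cv}(\cdot\,;u)$. Hence extremals exist for all times, and their dependence on initial data is Lipschitz for bounded covectors. By measurable selection, $X$ is a trajectory of the control system, with running cost $H-\langle P,X'\rangle$. When $v(t_0,\cdot)$ is differentiable at $x$, we denote by $X^\star(\cdot\,;x)$ the first component of the extremal that starts from $(x,D_xv(t_0,x))$ at time $t_0$.

\subsection{The Closed-Loop Equation}

The closed-loop equation is
\begin{equation}\label{eq:CL}
Y'=m(t,Y),\qquad m(t,x):=H_p(t,x,D_xv(t,x)),
\end{equation}
where we put $m=0$ if $D_xv$ does not exist. We use the following local form of the notion in \cite{A}.

\begin{df}\label{def:RLF}
A Borel map $Y:[t_0,T)\times\R^n\to\R^n$ is a \emph{Regular Lagrangian Flow} if:
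\begin{enumerate}
\item for a.e.\ $x$, the curve $Y(\cdot\,;x)$ is an absolutely continuous solution of \eqref{eq:CL} with $Y(t_0;x)=x$;
\item for all $\rho,\sigma>0$ there is $K$ such that, for $t_0\le t\le T-\sigma$ and all Borel sets $E$,
\begin{equation}\label{eq:compr}
\Leb\big(x\in B_\rho:\ Y(t;x)\in E\big)\le K\,\Leb(E).
\end{equation}
\end{enumerate}
Flows that agree for a.e.\ $x$ are identified.
\end{df}

For $z=(T,y,q)$, consider the extremal with $(X,P)(T)=(y,q)$. We call $z$ \emph{regular} if $DH(t,\cdot,\cdot)$ is differentiable at $(X,P)(t)$ for a.e.\ $t\in[T-1,T]$. The flow of \eqref{eq:ham} is locally bi-Lipschitz. So, by the theorems of Rademacher and Fubini, for each $T$ almost every $(y,q)$ gives a regular $z$. For such $z$, dominated convergence and Gronwall's lemma show that the flow is differentiable at $(y,q)$ and that its derivative solves the linearized system.

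Along a regular extremal, let $A:=D_xH_p$ and $Q:=-H_{pp}\ge0$, and let $\Phi'=A\Phi$ with $\Phi(T)=I$. The \emph{controllability Gramian} is
\[
G_z(\sigma):=\int_{T-\sigma}^T\Phi(t)^{-1}Q(t)\,\Phi(t)^{-\top}\d t,\qquad 0\le\sigma\le1.
\]
It is positive semidefinite and nondecreasing in $\sigma$. It may be singular.

\begin{df}\label{def:doub}
Let $0<L\le\infty$. We say that $H$ is \emph{doubling below $L$} if, for all $\rho>0$ and $\ell<L$, there is $\delta\in(0,1]$ with the following property. For every $\sigma\in(0,\delta)$ there is $\kappa\ge1$ such that
\begin{equation}\label{eq:doub}
G_z(\delta)\le\kappa\,G_z(\sigma)\qquad\text{for all }|T|\le\rho\text{ and a.e. }(y,q)\in B_\rho\times B_\ell.
\end{equation}
\end{df}

Thus a direction that can be steered during $[T-\delta,T]$ can still be steered, at a comparable price, during $[T-\sigma,T]$. By monotonicity, $\delta$ may always be decreased.

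\section{The Solution to the Closed-Loop Equation}\label{sec:main}

We begin with stability. Fix $t_0<T$ and an $\ell$-Lipschitz terminal cost $g$, and write $v_0:=v(t_0,\cdot)$. Up to Corollary \ref{cor:holder}, constants depend only on $n$, $\ell$, the interval $[t_0,T]$, the bounds in Assumption \ref{ass}, and the radius $\rho$ when it appears. The next lemma is our substitute for semiconcavity.

\begin{lemma}\label{lem:key}
There is $M\ge1$ with the following property. Let $0<d\le1$ and $0\le\eps\le d^4/M$. Let $u$ be $\eps$-optimal at $x$, with trajectory $\gamma$. Then there is a nonempty compact convex set $\K\subset\overline B_M$ such that:
\begin{enumerate}[(a)]
\item for $p\in\K$, the trajectory of the extremal starting from $(x,p)$ stays within $Md$ of $\gamma$, and its cost differs from $J(u)$ by at most $Md$;
\item for $|\xi|\le d^2/M$,
\[
v_0(x+\xi)\le v_0(x)+\eps+\max_{p\in\K}\langle p,\xi\rangle+Md^{-4}|\xi|^2.
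\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $|q|\le\ell$, let $p_q$ solve
\[
p_q'=-D_xH_{cv}(t,\gamma,p_q;u),\qquad p_q(T)=q.
\]
It is affine in $q$, and $|p_q|\le R$ for a constant $R\ge1$. Set
\[
\Delta(q):=\int_{t_0}^T\big[H_{cv}(t,\gamma,p_q;u)-H(t,\gamma,p_q)\big]\d t,\qquad
\K:=\{p_q(t_0):\ |q|\le\ell,\ \Delta(q)\le d^2\}.
\]
Since $H$ is concave in $p$, the nonnegative continuous function $\Delta$ is convex. Hence $\K$ is compact and convex. Below, $c\ge1$ is a constant that may increase from line to line.

\smallskip
\emph{Step 1.} The function $f:=H_{cv}(t,\cdot,\cdot\,;u(t))-H(t,\cdot,\cdot)$ is nonnegative, and its gradient is bounded and Lipschitz on $\R^n\times B_{R+1}$. A Taylor expansion in the direction $-Df$ gives $|Df|^2\le cf$ on $\R^n\times\overline B_R$. Now
\[
\gamma'=H_p+f_p,\qquad p_q'=-H_x-f_x,
\]
so $(\gamma,p_q)$ solves \eqref{eq:ham} up to an error of $L^1$ norm at most $c\sqrt{\Delta(q)}$. Let $(X,P)$ be the extremal starting from $(x,p_q(t_0))$. Gronwall's lemma yields
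\[
\|\gamma-X\|_\infty+\|p_q-P\|_\infty+\|\gamma'-X'\|_{L^1}\le c\sqrt{\Delta(q)}.
\]
Since
\[
J(u)=\Delta(q)+\int_{t_0}^T\big[H(t,\gamma,p_q)-\langle p_q,\gamma'\rangle\big]\d t+g(\gamma(T)),
\]
both claims in (a) follow.

\smallskip
\emph{Step 2.} We show that, for $\theta\in[0,1]$ and $|\xi|\le1$,
\begin{equation}\label{eq:minimax}
v_0(x+\xi)\le v_0(x)+\eps+\max_{|q|\le\ell}\big\{\langle p_q(t_0),\xi\rangle-\theta\Delta(q)\big\}+c(\theta+|\xi|)^2.
\end{equation}
Let $\nu$ be a finite mixture of controls. We evaluate $b$, $C$ and $H_{cv}$ at $\nu$ by averaging. Let $y$ solve
\[
y'=(1-\theta)b(t,y,u)+\theta b(t,y,\nu),\qquad y(t_0)=x+\xi.
\]
By the relaxation theorem \cite{W}, $y$ and its averaged cost are limits of ordinary trajectories from $x+\xi$ and their costs. So that averaged cost is at least $v_0(x+\xi)$.

By Assumption \ref{ass}(i), $\|y-\gamma-\zeta\|_\infty\le c(\theta+|\xi|)^2$, where
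\[
\zeta'=D_xb(t,\gamma,u)\zeta+\theta\big(b(t,\gamma,\nu)-b(t,\gamma,u)\big),\qquad\zeta(t_0)=\xi.
\]
Expanding the running cost and using the Lipschitz bound on $g$, we get
\begin{align*}
v_0(x+\xi)\le{}& J(u)+c(\theta+|\xi|)^2\\
&+\int_{t_0}^T\big[\langle D_xC(t,\gamma,u),\zeta\rangle+\theta\big(C(t,\gamma,\nu)-C(t,\gamma,u)\big)\big]\d t+\max_{|q|\le\ell}\langle q,\zeta(T)\rangle.
\end{align*}
Differentiating $\langle p_q,\zeta\rangle$ shows that the second line equals $\max_{|q|\le\ell}\Psi(q,\nu)$, with
\[
\Psi(q,\nu):=\langle p_q(t_0),\xi\rangle+\theta\int_{t_0}^T\big[H_{cv}(t,\gamma,p_q;\nu)-H_{cv}(t,\gamma,p_q;u)\big]\d t.
\]
The function $\Psi$ is affine in each variable, both variables range over convex sets, and the ball of $q$'s is compact. The minimax theorem \cite{F} therefore gives $\inf_\nu\max_q\Psi=\max_q\inf_\nu\Psi$. By measurable selection, $\inf_\nu\Psi(q,\nu)=\langle p_q(t_0),\xi\rangle-\theta\Delta(q)$. This proves \eqref{eq:minimax}.

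\smallskip
\emph{Step 3.} Fix $c$ as in \eqref{eq:minimax}. Taking $\xi=0$ and $\theta=d^2/(2c)$ gives $\min\Delta\le\eps/\theta+c\theta\le d^2$, provided that $\eps\le d^4/(4c)$. So $\K$ is nonempty.

For $|\xi|\le d^2/(2R)$, take $\theta=2R|\xi|/d^2$. If $\Delta(q)>d^2$, then
\[
\langle p_q(t_0),\xi\rangle-\theta\Delta(q)\le-R|\xi|\le\max_{p\in\K}\langle p,\xi\rangle.
\]
If $\Delta(q)\le d^2$, the left side is at most the right side by the definition of $\K$. Thus \eqref{eq:minimax} implies (b).
\end{proof}

Let $D_\eps(x)$ be the diameter, in the uniform norm on $[t_0,T]$, of the set of $\eps$-optimal trajectories from $x$. We can now prove the first main result. Part (1) is a classical type of statement (cf.\ \cite{CF}), which we recover along the way.

\begin{theorem}[Stability of the Optimal Flow]\label{thm:stab}
Let Assumption \ref{ass} hold and let $g$ be Lipschitz.
\begin{enumerate}
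\item If $v_0$ is differentiable at $x$, then $X^\star(\cdot\,;x)$ is the unique optimal trajectory from $x$, and $D_\eps(x)\to0$ as $\eps\to0$.
\item For every $\rho>0$ there is $K$ such that, for all $\eps,d>0$,
\[
\Leb\big(x\in B_\rho:\ D_\eps(x)>d\big)\le K\,\eps\,d^{-n-6}.
\]
\item The states with more than one optimal trajectory are contained in countably many Lipschitz hypersurfaces.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\bar p:=Dv_0(x)$ and fix $d\in(0,1]$. Apply Lemma \ref{lem:key}(b) to an $\eps$-optimal control, with $\xi=\tau e$ and $|e|=1$. Maximizing over $e$ and using the convexity of $\K$, we find
\[
\operatorname{dist}(\bar p,\K)\le\omega(\tau)+\eps/\tau+Md^{-4}\tau.
\]
Here $\omega(\tau)\to0$ as $\tau\to0$, and $\omega$ depends only on $v_0$ and $x$. Choosing first $\tau$ and then $\eps$ small makes the right side at most $d$.

By Lemma \ref{lem:key}(a) and the Lipschitz dependence of extremals on the covector, every $\eps$-optimal trajectory is then within $O(d)$ of $X^\star(\cdot\,;x)$. The same holds for its cost. Since $d$ is arbitrary, (1) follows.

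\smallskip
\emph{Step 2.} Let $\Lambda$ be a Lipschitz constant for the map $p\mapsto X$ on $\overline B_M$. Choose $M_1\ge2M+10\Lambda$ so large that $D_\eps\le M_1$ always. Let $0<d\le1$ and $0\le\eps\le d^4/M$, and suppose that $D_\eps(x)>M_1d$.

Take two $\eps$-optimal trajectories more than $M_1d$ apart, and let $\K_1,\K_2$ be their sets from Lemma \ref{lem:key}. By (a), $\operatorname{dist}(\K_1,\K_2)\ge10d$. Hence there are a unit vector $e_0$ and a number $a_0\in[-M,M]$ with
\[
\max_{\K_1}\langle p,e_0\rangle\le a_0-5d,\qquad\min_{\K_2}\langle p,e_0\rangle\ge a_0+5d.
\]
Replace $e_0$ by a nearest point $e$ in a fixed $(d/M)$-net of the sphere, and $a_0$ by a nearest point $a\in d\mathbb Z$. There are $O(d^{-n})$ possible pairs $(e,a)$. For every unit vector $e'$ with $|e'-e|\le d/M$,
\[
\max_{\K_1}\langle p,e'\rangle\le a-2d,\qquad\min_{\K_2}\langle p,e'\rangle\ge a+2d.
\]
Put $h:=d^5/M$. We use (b) with $\K_1$ and $\xi=\tau e'$, and then with $\K_2$ and $\xi=-\tau e'$. This gives
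\begin{equation}\label{eq:kink}
v_0(x\pm\tau e')-v_0(x)\le\eps\pm a\tau-d\tau\qquad\text{for all such }e'\text{ and }0\le\tau\le h.
\end{equation}
Let $E(e,a)$ be the closed set of all $x$ satisfying \eqref{eq:kink}. We have shown that these sets cover $\{D_\eps>M_1d\}$.

\smallskip
\emph{Step 3.} Suppose that $x$ and $x+\tau e'$ both lie in $E(e,a)$, with $e'$ and $\tau$ as in \eqref{eq:kink}. Add the inequality with the upper sign at $x$ to the one with the lower sign at $x+\tau e'$. The result is
\begin{equation}\label{eq:thin}
\tau\le\eps/d.
\end{equation}
So $E(e,a)$ meets each segment of length $h$ parallel to $e$ in a set of diameter at most $\eps/d$. By Fubini's theorem,
\[
\Leb(E(e,a)\cap B_\rho)=O\big(\eps/(dh)\big)=O(\eps d^{-6}).
\]
Summing over $(e,a)$ bounds the measure of $\{D_\eps>M_1d\}\cap B_\rho$ by $K\eps d^{-n-6}$. After enlarging $K$, this bound is trivial if $\eps>d^4/M$ or $d>1$. Rescaling $d$ gives (2).

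If $\eps=0$, then \eqref{eq:thin} says that two distinct points of $E(e,a)$ at distance at most $h$ cannot differ by a vector in a fixed cone around $\pm e$. Every subset of $E(e,a)$ of diameter at most $h$ therefore lies in a Lipschitz graph over $e^\perp$. Taking $d=1,1/2,1/3,\dots$ proves (3).
\end{proof}

The linear dependence on $\eps$ is optimal. Indeed, let $n=1$, $U=[-1,1]$, $b=u$, $C=u^2/2$ and $g=-|x|/2$. Both constant controls $\pm1/2$ are then $\eps$-optimal whenever $|x|\le\eps$.

\begin{corollary}\label{cor:holder}
Let $\tilde b,\tilde C,\tilde g$ be continuous, with $\tilde b$ Lipschitz in $x$, and suppose that they are uniformly within $\eps\in(0,1]$ of $b,C,g$. Let $\tilde X(\cdot\,;x)$ be a measurable family of $\eps$-optimal trajectories of the perturbed problem. Then
\[
\int_{B_\rho}\|\tilde X(\cdot\,;x)-X^\star(\cdot\,;x)\|_\infty\d x\le K\eps^{\frac1{n+6}}.
\]
Moreover, for $|\xi|\le1$,
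\[
\int_{B_\rho}\|X^\star(\cdot\,;x+\xi)-X^\star(\cdot\,;x)\|_\infty\d x\le K|\xi|^{\frac1{n+6}}.
\]
\end{corollary}

\begin{proof}
For a fixed control, the perturbation changes the trajectory and the cost by $O(\eps)$. The control generating $\tilde X$ is thus $c\eps$-optimal for the original problem, for some constant $c$. So the first integrand is at most $D_{c\eps}(x)+c\eps$ a.e. Now apply Theorem \ref{thm:stab}(2) and
\[
\int_0^\infty\min\{1,\eps\tau^{-n-6}\}\d\tau=O\big(\eps^{1/(n+6)}\big).
\]
The second estimate follows in the same way, because an optimal control at $x+\xi$ is $c|\xi|$-optimal at $x$.
\end{proof}

We turn to Regular Lagrangian Flows. Uniqueness is a verification argument in the spirit of \cite{FFT}.

\begin{proposition}\label{prop:uniq}
Any Regular Lagrangian Flow equals $X^\star$. Conversely, $X^\star$ is a Regular Lagrangian Flow as soon as it satisfies Definition \ref{def:RLF}(2).
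\end{proposition}

\begin{proof}
Let $Y$ be such a flow. By \eqref{eq:compr} and Fubini's theorem, for a.e.\ $x$ the function $v$ is differentiable at $(t,Y(t;x))$ for a.e.\ $t$. Select a measurable $u(t)$ minimizing $H_{cv}(t,Y,D_xv(t,Y);\cdot)$. Then $Y'=b(t,Y,u)$, and \eqref{eq:HJB} gives $\frac{\mathrm d}{\mathrm dt}v(t,Y)=-C(t,Y,u)$. So $Y(\cdot\,;x)$ is optimal, and $Y=X^\star$ by Theorem \ref{thm:stab}(1).

Conversely, let $X^\star$ satisfy \eqref{eq:compr}. For a.e.\ $x$ and a.e.\ $t$, the function $v(t,\cdot)$ is differentiable at $X^\star(t;x)$. The rest of the trajectory is optimal from that point. Theorem \ref{thm:stab}(1), applied at time $t$, shows that its velocity there is $m(t,X^\star(t;x))$.
\end{proof}

It remains to estimate the compression. We first do so for convex terminal costs, on a time interval that does not depend on their curvature.

\begin{lemma}\label{lem:convex}
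Given $\rho$ and $\ell$, there are $\delta\in(0,1]$ and $M\ge1$ with the following property. Let $|T|\le\rho$ and $\mu>0$. Let $\varphi$ be smooth, with $|D\varphi|\le\ell$ and $0\le D^2\varphi\le I/\mu$. Let $w$ be the value function with terminal cost $\varphi$, and let $(Y_t(y),P_t(y))$ be the extremal ending at $(y,D\varphi(y))$.
\begin{enumerate}[(a)]
\item For $T-\delta\le t\le T$, the function $w$ is $C^1$, the map $Y_t$ is a bi-Lipschitz bijection of $\R^n$, and $P_t=D_xw(t,Y_t)$.
\item Let $z=(T,y,D\varphi(y))$ be regular and let $0\le\sigma\le\sigma'\le\delta$. Set
\[
\mathcal J(\sigma):=\det DY_{T-\sigma}(y),\qquad\Gamma:=\frac{\det(G_z(\sigma')+\mu I)}{\det(G_z(\sigma)+\mu I)}.
\]
Then $\mathcal J(\sigma')/\mathcal J(\sigma)\le M\Gamma^2$. If $D^2\varphi(y)=I/\mu$, then also $\mathcal J(\sigma')/\mathcal J(\sigma)\ge\Gamma^{1/2}/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
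\emph{Step 1.} Let $z$ be regular, write $G=G_z$, and let dots denote derivatives in $\sigma=T-t$. As long as $\mathcal J\ne0$, set $S:=\Phi^\top DP_t(DY_t)^{-1}\Phi$. The linearization of \eqref{eq:ham} gives
\begin{equation}\label{eq:ric}
\dot S+S\dot GS=N,\qquad S(0)=D^2\varphi(y),\qquad\dot{\mathcal J}/\mathcal J=-\tr A+\tr(\dot GS),
\end{equation}
where $N:=\Phi^\top H_{xx}\Phi$. In particular $S$ is symmetric.

If $W$ is symmetric, $\dot W+W\dot GW\ge N$ and $W(0)\ge S(0)$, then $W\ge S$. Indeed, $Z:=W-S$ satisfies $\dot Z+BZ+ZB^\top\ge0$ with $B:=(W+S)\dot G/2$, and variation of constants gives $Z\ge0$. The same holds with all inequalities reversed.

Choose $\Lambda\ge1$, depending only on $\rho$, $\ell$ and the data, that bounds $\|N\|$ and $\|\dot G\|$. Set
\[
\delta:=\frac1{3\Lambda},\qquad k(\sigma):=3\Lambda\sigma\le1,\qquad R:=(G+\mu I)^{-1}.
\]
Then $\dot R=-R\dot GR$, and Young's inequality gives
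\begin{align*}
(2R+kI)\dot G(2R+kI)&\ge2R\dot GR-k^2\dot G,\\
(R/2-kI)\dot G(R/2-kI)&\le R\dot GR/2+2k^2\dot G.
\end{align*}
Hence $2R+kI$ is a supersolution of the Riccati equation, while $-kI$ and $R/2-kI$ are subsolutions. It follows that
\[
-I\le S\le2R+I,\qquad\text{and}\qquad S\ge R/2-I\ \text{ if }D^2\varphi(y)=I/\mu.
\]
Thus $S$ stays bounded, and \eqref{eq:ric} shows that $\mathcal J$ does not vanish on $[0,\delta]$. Since $\tr(\dot GR)$ is the derivative of $\log\det(G+\mu I)$, integrating the last identity in \eqref{eq:ric} proves (b).

\smallskip
\emph{Step 2.} Suppose first that $H$ is smooth in $(x,p)$. Every $z$ is then regular, so $Y_t$ is a local diffeomorphism. It is at bounded distance from the identity, hence proper, hence a global diffeomorphism. The method of characteristics yields a $C^1$ solution of \eqref{eq:HJB}. By Step 1, its spatial Hessian is $O(1+1/\mu)$.

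In general, mollify $H$ in $(x,p)$. Concavity in $p$ is preserved, and all the bounds above can be taken uniform. Along a subsequence, the solutions and their spatial gradients converge locally uniformly, and so do the extremals. The limit is a $C^1$ solution whose spatial gradient is Lipschitz in $x$ and equals $P_t$ at $Y_t$. By the classical verification argument it is $w$. Finally, $Y_t$ is the flow of the Lipschitz field $H_p(t,x,D_xw)$, which proves (a).
\end{proof}

\begin{theorem}[Criterion for Regular Lagrangian Flows]\label{thm:crit}
Let Assumption \ref{ass} hold and let $0<L\le\infty$. The following are equivalent.
\begin{enumerate}
\item $H$ is doubling below $L$.
\item Whenever a value function is $\ell$-Lipschitz in $x$ on $[t_0,T]$, with $\ell<L$, its closed-loop equation has a Regular Lagrangian Flow. For $|t_0|,|T|\le\rho$, the constant in \eqref{eq:compr} can be chosen to depend only on $\rho$, $\sigma$, $\ell$ and the data $b,C$.
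\end{enumerate}
In that case the flow is unique and consists of the optimal trajectories.
\end{theorem}

\begin{proof}
The last sentence follows from Proposition \ref{prop:uniq}. In Steps 1--3 we assume (1) and prove \eqref{eq:compr} for $X^\star$, which gives (2) by the same proposition.

\smallskip
\emph{Step 1.} Fix $\rho$, $\sigma$ and $\ell<\ell'<L$. Choose $\rho'\ge\rho$ so that all trajectories starting in $B_\rho$ remain in $B_{\rho'}$ during $[-\rho,\rho]$. Let $\delta$ be admissible for $\rho'$ and $\ell'$ in both Definition \ref{def:doub} and Lemma \ref{lem:convex}. Put $\sigma_0:=\min\{\sigma,\delta/2\}$, and let $\kappa$ be the corresponding constant in \eqref{eq:doub}.

Consider times $t_0\le t_1<t_2\le T-\sigma$ with $t_2-t_1\le\sigma_0$, and set $T':=t_2+\sigma_0$. Let $\Omega$ be the open set of points reachable from $B_\rho$ at time $t_1$. On $[t_1,T']$, the function $v$ is the value function with terminal cost $g':=v(T',\cdot)$.

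For $0<\eta<\ell'-\ell$, take a finite $\eta$-net $\{y_j\}$ of $B_{\rho'}$ and set
\begin{equation}\label{eq:cones}
\varphi_j(y):=g'(y_j)+\ell\sqrt{\eta^2+|y-y_j|^2}+\langle\lambda_j,y\rangle,\qquad|\lambda_j|\le\eta.
\end{equation}
Then $\min_j\varphi_j=g'+O(\eta)$ on $B_{\rho'}$. By Fubini's theorem we can choose $\lambda_j$ so that, for a.e.\ $y\in B_{\rho'}$, the point $(T',y,D\varphi_j(y))$ is regular and satisfies \eqref{eq:doub} at $\sigma_0$. Let $w_j$ be the value function with terminal cost $\varphi_j$ at $T'$. The value function with terminal cost $\min_j\varphi_j$ is $\min_jw_j$.

\smallskip
\emph{Step 2.} Let $\Omega_j$ be the set of $x\in\Omega$ for which $j$ is the least index minimizing $w_j(t_1,x)$. For $x\in\Omega_j$, let $X_\eta(\cdot\,;x)$ be the characteristic of $w_j$ from $(t_1,x)$. It is optimal for $\min_k\varphi_k$, and dynamic programming gives $w_j=\min_kw_k$ along it.

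The sets $F_j:=X_\eta(t_2;\Omega_j)$ are disjoint up to null sets. Indeed, on $F_j\cap F_k$ we have $w_j(t_2,\cdot)=w_k(t_2,\cdot)$, so the two gradients agree a.e.\ there. Where they agree, the two extremals coincide and thus start at the same point. This is impossible for $j\ne k$.

In Lemma \ref{lem:convex}(b) we have $\Gamma\le\kappa^n$ for a.e.\ relevant $y$. The area formula gives
\[
\Leb\big(x\in\Omega:\ X_\eta(t_2;x)\in E\big)\le M\kappa^{2n}\sum_j\Leb(E\cap F_j)\le M\kappa^{2n}\Leb(E).
\]
The curve $X_\eta(\cdot\,;x)$ is $O(\eta)$-optimal for $g'$. By Theorem \ref{thm:stab}(1), as $\eta\to0$ it converges for a.e.\ $x$ to the optimal trajectory from $(t_1,x)$. The bound passes to the limit for open $E$ by Fatou's lemma, and then holds for Borel $E$ by outer regularity.

\smallskip
\emph{Step 3.} Given $t\le T-\sigma$, divide $[t_0,t]$ into at most $1+2\rho/\sigma_0$ intervals of length at most $\sigma_0$. Suppose that \eqref{eq:compr} holds at a division point $t_1$. Then $v(t_1,\cdot)$ is differentiable at $X^\star(t_1;x)$ for a.e.\ $x\in B_\rho$, so $X^\star$ continues as the unique optimal trajectory from that point. By Step 2, \eqref{eq:compr} holds at the next division point, with the constant multiplied by $M\kappa^{2n}$. Induction proves (2).

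\smallskip
\emph{Step 4.} Now assume (2), and fix $\rho$ and $\ell<L$. Take $a>0$ with $\ell+2a<L$. Let $\delta$ be admissible in Lemma \ref{lem:convex} for $\rho$ and $\ell+a$. Decrease it so that, along the extremals of that lemma, $P$ varies by at most $a$.

Let $z=(T,y,q)$ be regular, with $|T|,|y|\le\rho$ and $|q|\le\ell$. For $\mu>0$ set
\[
\varphi(y'):=\langle q,y'\rangle+a\sqrt{a^2\mu^2+|y'-y|^2}.
\]
Then $D\varphi(y)=q$ and $0\le D^2\varphi\le D^2\varphi(y)=I/\mu$. The associated value function is $(\ell+2a)$-Lipschitz in $x$ on $[T-\delta,T]$. Its Regular Lagrangian Flow from $t_0=T-\delta$ is $Y_t\circ Y_{t_0}^{-1}$.

Fix $\sigma\in(0,\delta)$. Apply \eqref{eq:compr}, with a larger fixed radius, to the images under $Y_{T-\sigma}$ of balls shrinking to $y$. We get $\mathcal J(\delta)\le K\mathcal J(\sigma)$, with $K$ independent of $z$ and $\mu$. The lower bound in Lemma \ref{lem:convex}(b) now yields
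\[
\frac{\det(G_z(\delta)+\mu I)}{\det(G_z(\sigma)+\mu I)}\le(MK)^2.
\]
The eigenvalues of $G_z(\delta)+\mu I$ relative to $G_z(\sigma)+\mu I$ are all at least $1$. Hence each is at most $(MK)^2$. Letting $\mu\to0$ gives $G_z(\delta)\le(MK)^2G_z(\sigma)$.
\end{proof}

\begin{remark}\label{rem:local}
For initial states in a given bounded open set, Steps 1--3 use \eqref{eq:doub} only at endpoints $y$ reachable from that set.

Those steps need no doubling at all if $v$ is locally semiconcave in $x$, uniformly in $t$, near the closure of the reachable set. In that case, take the net in the reachable set and replace \eqref{eq:cones} by
\[
\varphi_j(y):=g'(y_j)+\langle p_j,y-y_j\rangle+a\big(\sqrt{1+|y-y_j|^2}-1\big)+\langle\lambda_j,y\rangle.
\]
Here $p_j$ is a supergradient of $g'$ at $y_j$, and $a$ is large and independent of $\eta$. Again $\min_j\varphi_j=g'+O(\eta)$ on the reachable set. Now $\mu=1/a$ is fixed, so $\Gamma$ is bounded.
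\end{remark}

\begin{corollary}\label{cor:classes}
Statement (2) of Theorem \ref{thm:crit} holds if, on $\{|p|<L\}$, one of the following is true:
\begin{enumerate}[(a)]
\item $H$ does not depend on $(t,x)$;
\item the Hessian of $H$ in $(x,p)$ is continuous, and $G_z(\sigma)$ has the same rank for all extremal arcs of positive length in this region;
\item $H$ is real analytic in $(t,x,p)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $G_z(\sigma)=-\sigma H_{pp}(q)$. In case (b), the ordered matrices $G_z(\sigma)\le G_z(\delta)$ have the same kernel. The least positive eigenvalue of $G_z(\sigma)$ is continuous in $z$, hence bounded below on compact sets. In case (c), apply Lemma \ref{lem:an} to $\langle G_z(\sigma)\xi,\xi\rangle$ with $|\xi|=1$. This function is analytic in $(\sigma,z,\xi)$, and it is nonnegative and nondecreasing for $\sigma\ge0$.
\end{proof}

\section{A Case Study and Examples}\label{sec:case}

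\subsection{Vaccination in the SIRS model}

In \cite{FFT} the state is $x=(s,i)\in\mathcal M:=\{s,i>0,\ s+i<1\}$, the control set is $U=[0,\overline U]$, and
\[
b(x,u)=\big(-\beta si-us+\eta(1-s-i),\ \beta si-\gamma i\big),
\]
with positive rates $\beta,\gamma,\eta$. We take a discount rate $r>0$ and compare two running costs, with positive coefficients:
\[
C_1=\tfrac12\big(ai^2+c(us)^2\big),\qquad
C_2=\tfrac12ai^2+cus+k\big(u\log u+(\overline U-u)\log(\overline U-u)\big).
\]
The first is the cost in the case study of \cite{FFT}. Both Hamiltonians are locally $C^{1,1}$ on $\mathcal M\times\R^2$. The second is analytic: minimization in $u$ produces, up to a constant, the current-value term $-k\overline U\log(1+e^{s(p_s-c)/k})$.

In the next statement, compact subsets of $\mathcal M$ replace the balls $B_\rho$, and time intervals are bounded.

\begin{proposition}
Suppose that $V$ is locally Lipschitz on $\mathcal M$. This holds, for instance, if $r$ exceeds the Lipschitz constant of $b$ in $x$.
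\begin{enumerate}
\item For both costs, Theorem \ref{thm:stab} holds. In particular, the Skiba points lie on countably many Lipschitz curves.
\item For $C_2$, the closed-loop equation has a unique Regular Lagrangian Flow. For $C_1$, the same is true if $V$ is locally semiconcave.
\item For $C_1$, the Hamiltonian is not doubling below any $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each of $s$, $i$ and $1-s-i$ decays at most exponentially along trajectories. So, on $[0,T]$, the trajectories from a relatively compact open subset of $\mathcal M$ stay in a compact set $\mathcal M'\subset\mathcal M$. Multiply $b$ and $C$ by a nonnegative cutoff in $C_c^\infty(\mathcal M)$ equal to $1$ near $\mathcal M'$. Take a Lipschitz $g$ equal to $e^{-rT}V$ near $\mathcal M'$. The new problem satisfies Assumption \ref{ass}, and its value is $e^{-rt}V$ near the reachable set. Theorem \ref{thm:stab} gives (1). Remark \ref{rem:local} and the proof of Corollary \ref{cor:classes}(c) give (2).

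For $C_1$, the matrix $Q$ vanishes when $p_s<0$ and is nonzero for small $p_s>0$. On $\{p_s=0\}$ we have $p_s'=-\beta ip_i$. Thus, for any small $\delta$, there is an open family of extremals with $|P|<L/2$ and $p_i>0$ along which $p_s$ changes from positive to negative near $T-\delta/2$. For these, $G_z(\delta/4)=0$ and $G_z(\delta)\ne0$.
\end{proof}

By (3), the semiconcavity used in \cite{FFT} has a real role for the quadratic cost. For the entropic cost, a locally Lipschitz value function is enough.

\subsection{A smooth discounted problem with no Regular Lagrangian Flow}

Let $n=2$, $U=[-1,1]$, $1<r<2$, and
\[
b(x,u)=(\sin x_1+a(x_2)u,\ 1),\qquad C(x,u)=1-\cos x_1+u^2/2.
\]
Here $a$ is smooth, positive on $(-3,0)$ and zero elsewhere. Trajectories with the same control separate at most like a constant times $e^t$, so $V$ is Lipschitz.

Start in the rectangle $|x_1|<\rho$, $-2<x_2<-1$, with $\rho$ small. A control of size $O(\rho)$ brings $x_1$ to $0$ in time $1/2$, so $V(x)=O(\rho^2)$. The optimal control therefore has norm $O(\rho)$ in $L^2(0,2)$. The point $y:=X^\star(2;x)$ thus satisfies
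\[
|y_1|=O(\rho),\qquad 0<y_2<1,\qquad V(y)=O(\rho^2).
\]
From $y$ on, the control has no effect. If $y_1\neq0$, then $|x_1|$ reaches $1$ after a time $\log(1/|y_1|)+O(1)$. Hence $V(y)\ge c|y_1|^r$ for some $c>0$, and $|y_1|=O(\rho^{2/r})$.

A rectangle of area $2\rho$ is thus sent into a set of area $O(\rho^{2/r})=o(\rho)$. By Proposition \ref{prop:uniq}, there is no Regular Lagrangian Flow. Theorem \ref{thm:stab} still applies.

\subsection{Flows of rough feedbacks}

In the next two examples, $n=2$, $U=[-1,1]$, $C=u^2/2$ and $b=(\alpha(t,x_2)u,0)$ with $0\le\alpha\le1$. For $|p|<1$ we have $H=-\alpha^2p_1^2/2$ and
\[
G_z(\sigma)=\Big(\int_{T-\sigma}^T\alpha(t,y_2)^2\d t\Big)e_1\otimes e_1.
\]

\emph{The divergence need not be bounded below.} Take the smooth function
\[
\alpha(t,x_2):=e^{-1/x_2^2}\big(x_2^2+\sin^2(t/x_2)\big)^{-1/2},\qquad\alpha(t,0):=0.
\]
It has period $\pi|x_2|$ in $t$. This gives \eqref{eq:doub} when $\pi|y_2|\le\sigma$, and compactness gives it for the other $y_2$. So $H$ is doubling below $1$.

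Let $g=|x_1|/2$ and $\vartheta(t,x_2):=\int_t^T\alpha^2$. On a short interval $[t_0,T]$ the value function has Lipschitz constant less than $1$, so the Regular Lagrangian Flow exists. On $\{|x_1|<\vartheta/2\}$ we have $v=x_1^2/(2\vartheta)$ and $\operatorname{div}m=-\alpha^2/\vartheta$. For $t\ne0$ and $x_2=t/(j\pi)$, this is asymptotic to $-1/((T-t)|x_2|)$ as $j\to\infty$, so it tends to $-\infty$.

\emph{The feedback need not be $BV$.} Take $\alpha=1$ and
\[
g(x):=c\sum_{j\ge1}2^{-5j/2}\sin(2^jx_1)\sin(4^jx_2),
\]
with $c>0$ so small that $|Dg|\le1/2$. The value function has the same Lipschitz bound, so Corollary \ref{cor:classes}(a) gives a Regular Lagrangian Flow.

The Fourier coefficient of $\partial_1g$ at frequency $(2^j,4^j)$ has order $2^{-3j/2}$. For a periodic $BV$ function it would be $O(4^{-j})$, so $\partial_1g\notin BV_{\rm loc}$. Since $\partial_1^2g$ is bounded, for small $T-t$ the subgraph of $\partial_1v(t,\cdot)$ is the image of that of $\partial_1g$ under the shear
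\[
(x_1,x_2,p)\mapsto(x_1+(T-t)p,\,x_2,\,p).
\]
An invertible linear map preserves locally finite perimeter. Hence $m(t,\cdot)=(-\partial_1v(t,\cdot),0)$ is not in $BV_{\rm loc}$ at any of these times.

\section{Conclusions}\label{sec:concl}

Under Assumption \ref{ass}, a Lipschitz value function determines an optimal flow that is unique almost everywhere and H\"older stable in mean. Bounded compression is a separate matter. It holds with locally uniform constants for all such value functions exactly when the Gramians are doubling.

Three questions remain open. We do not know the best power of $d$ in Theorem \ref{thm:stab}(2), or whether it must depend on $n$. Theorem \ref{thm:crit} concerns a whole class of value functions, and a single value function can have a Regular Lagrangian Flow when doubling fails; it would be useful to recognize such cases beyond Remark \ref{rem:local}. Finally, our arguments do not cover value functions that are only H\"older continuous, as can occur for small discount rates.

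\appendix
\section{A Technical Result}

The following lemma is a known consequence of Noetherianity (cf.\ \cite{DvD} and its use in \cite{BR}). We include the proof.

\begin{lemma}\label{lem:an}
Let $Z\subset\R^k$ be compact and let $F(\sigma,z)$ be real analytic near $\{0\}\times Z$. There are $\delta,N,M>0$ such that, for $z\in Z$ and $0<\sigma\le\sigma'\le\delta$,
\[
\max_{[0,\sigma']}|F(\cdot,z)|\le M(\sigma'/\sigma)^N\max_{[0,\sigma]}|F(\cdot,z)|.
\]
\end{lemma}

\begin{proof}
By compactness it suffices to work near one point $z_0$. Write $F=\sum_ja_j(z)\sigma^j$. The ring of analytic germs at $z_0$ is Noetherian, so for some $N$ the germs $a_0,\dots,a_N$ generate all the $a_j$. Write
\[
F=\sum_{j\le N}a_j\sigma^j+\sigma^{N+1}F_1.
\]
Let $\mathfrak a$ be the ideal generated by $a_0,\dots,a_N$ among germs in $(\sigma,z)$. Then $F_1\in\mathfrak a+(\sigma^i)$ for every $i$. By Krull's intersection theorem, $F_1\in\mathfrak a$. Hence $|F_1|\le c\sum_{j\le N}|a_j|$ near $(0,z_0)$.

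Put $\Theta(\sigma):=\sum_{j\le N}|a_j(z)|\sigma^j$. For small $\sigma\le1$, the remainder is at most $c\sigma\Theta(\sigma)$ on $[0,\sigma]$. Norms on polynomials of degree at most $N$ are equivalent, so the maximum modulus of the polynomial part on $[0,\sigma]$ is comparable to $\Theta(\sigma)$. For small $\sigma$, the same is therefore true of $F$. The claim follows from $\Theta(\sigma')\le(\sigma'/\sigma)^N\Theta(\sigma)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{A} L.~Ambrosio, Transport equation and Cauchy problem for $BV$ vector fields, \emph{Invent. Math.} 158 (2004).
\bibitem{ABRV} L.~Ambrosio, S.~Bianchini, F.~Renzi, F.~Vitillaro, Non-branching properties of Regular Lagrangian Flows and well posedness of the continuity equation in the class of nonnegative solutions, arXiv:2610.17129.
\bibitem{BR} Z.~Badreddine, L.~Rifford, Measure contraction properties for two-step analytic sub-Riemannian structures and Lipschitz Carnot groups, \emph{Ann. Inst. Fourier} 70 (2020).
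\bibitem{BCD} M.~Bardi, I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, 1997.
\bibitem{Be} R.~J.~Berman, Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport, \emph{Found. Comput. Math.} 21 (2021).
\bibitem{BB} S.~Bianchini, P.~Bonicatto, A uniqueness result for the decomposition of vector fields in $\R^d$, \emph{Invent. Math.} 220 (2020).
\bibitem{BoR} S.~Borza, L.~Rizzi, Failure of the measure contraction property via quotients in higher-step sub-Riemannian structures, arXiv:2505.09681.
\bibitem{CF} P.~Cannarsa, H.~Frankowska, Some characterizations of optimal trajectories in control theory, \emph{SIAM J. Control Optim.} 29 (1991).
\bibitem{CS} P.~Cannarsa, C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
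\bibitem{CH} F.~Cavalletti, M.~Huesmann, Existence and uniqueness of optimal transport maps, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 32 (2015).
\bibitem{CDL} G.~Crippa, C.~De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008).
\bibitem{DM} A.~Delalande, Q.~M\'erigot, Quantitative stability of optimal transport maps under variations of the target measure, \emph{Duke Math. J.} 172 (2023).
\bibitem{DvD} J.~Denef, L.~van den Dries, $p$-adic and real subanalytic sets, \emph{Ann. of Math.} 128 (1988).
\bibitem{DL} R.~J.~DiPerna, P.-L.~Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989).
\bibitem{F} K.~Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. USA} 39 (1953).
\bibitem{FFT} S.~Federico, G.~Ferrari, M.-L.~Torrente, Optimal vaccination in a SIRS epidemic model, arXiv:2206.03284.
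\bibitem{FJ} A.~Figalli, N.~Juillet, Absolute continuity of Wasserstein geodesics in the Heisenberg group, \emph{J. Funct. Anal.} 255 (2008).
\bibitem{MR} T.~Mietton, L.~Rizzi, Branching geodesics in sub-Riemannian geometry, \emph{Geom. Funct. Anal.} 30 (2020).
\bibitem{RZ} L.~Rizzi, Y.~Zhang, A two-step ideal sub-Riemannian structure with no measure contraction properties, arXiv:2609.29698.
\bibitem{W} J.~Warga, \emph{Optimal Control of Differential and Functional Equations}, Academic Press, 1972.
\bibitem{Z} L.~Zaj\'\i\v cek, Differentiability of the distance function and points of multi-valuedness of the metric projection in Banach space, \emph{Czechoslovak Math. J.} 33 (1983).
\end{thebibliography}

\end{document}
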